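# Nash Bargaining in Matching Markets at High Accuracy: Four Utility Values Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much faster the Nash-bargaining-based matching markets of Hosseini and Vazirani can be solved. We show that solving their simplest model to high accuracy is equivalent, under nearly-linear-time reductions, to solving general bounded linear programs to high accuracy. This holds even if all utilities lie in $\{0,1,2,3\}$ and each agent values at most six goods positively. With three values per agent, we give an algorithm using $\tilde O(m^{3/2})$ expected arithmetic operations, where $m$ is the size of the sparse input. Both results belong to a classification that also covers two-sided markets. If the two sides draw their utilities from fixed sets $U$ and $W$, the problem is equivalent to linear programming when $|U|+|W|\ge5$, and the algorithm applies otherwise.

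In the Arrow-Debreu setting, with six instance-dependent utility values, finding *any* Pareto improvement on the endowments is already as hard as linear programming. Finally, the utilities that agents can receive in exact Nash bargaining solutions of linear markets with rational data are, apart from zero, precisely the positive totally real algebraic numbers.

**Key words:** matching-based market design, Nash bargaining, linear programming, fine-grained complexity, one-sided markets, two-sided markets

## 1. Introduction

A mechanism for a large matching market is of use only if its outcome can be computed. The classical mechanism for cardinal utilities, due to Hylland and Zeckhauser (1979) and abbreviated HZ, fails this test: approximating its equilibria is PPAD-complete (Vazirani and Yannakakis 2021, Chen et al. 2022).

Hosseini and Vazirani (2021) therefore proposed to replace pricing by Nash bargaining. Their basic model, *1LF*, maximizes the product of the agents' linear utilities over fractional perfect matchings. The model *1LAD* adds endowments, and *2LF* gives utilities to both sides. They solve these models in two ways. Their Frank-Wolfe algorithm is combinatorial, but its iteration bound is polynomial in $1/\epsilon$. Their cutting-plane algorithm calls a general LP solver, which becomes the bottleneck on large instances.

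One might hope for a method with neither drawback. After all, *1LF* is the Eisenberg-Gale program with one more constraint per agent, and the Eisenberg-Gale program has rational solutions that can be found by flow techniques (Devanur et al. 2008, Orlin 2010).

We show that no high-accuracy method tailored to *1LF* can outperform general-purpose linear programming by more than polylogarithmic factors. Every bounded linear program can be rewritten as a *1LF* market of nearly the same size that uses only four utility values. We also give a faster algorithm for three values.

### 1.1. A Connection Between Nash Bargaining and Linear Programming

Suppose that each good has a quality of 1, 2 or 3, and that the average quality is 2. Each agent finds a few goods acceptable. Her utility for a good is its quality if it is acceptable, and 0 otherwise.

Total utility is at most $2n$, so the Nash product is at most $2^n$. Equality holds exactly when everyone receives only acceptable goods and has utility 2. An agent who holds one unit of acceptable goods has utility 2 exactly when she holds *equal amounts* of qualities 1 and 3.

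Nash bargaining can therefore force two edges of a matching to carry the same amount. Equalities of this kind turn network flow into general linear programming (Itai 1978). The argument needs the unit-demand constraint, which the Eisenberg-Gale program lacks. It also needs a fourth value, 0, to control which goods of quality 1 an agent may use.

### 1.2. Ideas Needed Beyond Standard Methods

The reduction has little room to work in. All agents have equal weight, all goods have unit supply, and the market must be sparse and have exactly the right average quality. We meet these conditions by pairing every equation with its complement and joining the occurrences of each variable in a ring.

For the Arrow-Debreu setting we make the equations homogeneous and take their zero solution as the endowment. The errors in any improving trade are then bounded by a small multiple of the size of that trade. Even a tiny improvement can thus be scaled up to a solution of the linear program.

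The algorithm rests on a fact about signs. The inverse of a nonnegative positive definite $2\times2$ matrix has nonpositive off-diagonal entries, which can fail for $3\times3$ matrices. This turns the Newton systems into M-matrix systems in exactly the cases that our reduction does not reach.

### 1.3. Our Results

Section 3 proves the equivalence with linear programming (Theorems 1 and 2) and the Arrow-Debreu lower bound (Theorem 3). Section 4 gives the algorithm (Theorem 4). For fixed sets of utility values, they yield the following table.

| Market | $\tilde O(m^{3/2})$ operations | Equivalent to linear programming |
|---|---|---|
| One-sided | at most 3 values | at least 4 values |
| Two-sided, symmetric utilities | at most 3 values | at least 4 values |
| Two-sided, $k$ and $l$ values | $k+l\le4$ | $k+l\ge5$ |

The lower bounds are reductions. The two columns differ in complexity unless linear programs with $N$ nonzeros can be solved in $\tilde O(N^{3/2})$ operations. The best general bounds we know of are of the order of $N\times N$ matrix multiplication (Cohen et al. 2021; arXiv:2612.24403).

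Section 5 gives an unconditional limit on exact computation, by determining which numbers occur as Nash bargaining utilities (Theorem 5). All proofs are in Appendix A.

### 1.4. Related Results

Panageas et al. (2021) gave combinatorial algorithms for these models with running time polynomial in $n$ and $1/\epsilon$. Garg et al. (2020) showed that *1LAD* with 0/1 utilities has rational solutions and a strongly polynomial algorithm. Tröbst and Vazirani (2024) proved that the *1LF* solution is 2-envy-free and 2-incentive compatible, and that finding an envy-free and Pareto optimal allocation is PPAD-hard. We know of no earlier fine-grained lower bound for the Nash bargaining programs themselves.

Jain and Vaish (2023) proved NP-hardness of maximizing Nash welfare over *integral* many-to-one matchings. Like other reductions to Nash welfare, theirs uses the equality case of the AM-GM inequality, and so does ours.

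The closest work in technique is that of Ding et al. (2022), who made Itai's reduction from linear programming to two-commodity flow run in nearly linear time. Our Lemma 1 is a variant of the first steps of that reduction. Our market encodes a face of a three-way transportation polytope, and the universality of such faces is due to De Loera and Onn (2006).

Theorem 2 follows the idea of compact polyhedral approximation of Ben-Tal and Nemirovski (2001), using the tent-map formula for squaring of Yarotsky (2017). Theorem 4 uses the approach and the solver that Daitch and Spielman (2008) developed for generalized flows. Theorem 5(i) adapts the observation of Varchenko (1995) that products of positive powers of real affine functions have only real critical points. Our contribution there is the converse for matching markets.

## 2. Preliminaries

### 2.1. Linear Matching Markets

There are $n$ agents $A$ and $n$ goods $G$; we call all of them *participants*. If agent $i$ is matched to good $j$, then $i$ receives $u_{ij}\ge0$ and $j$ receives $w_{ij}\ge0$. An *allocation* $x$ is a fractional perfect matching, and $v_p(x)$ is the expected utility of participant $p$.

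A participant who values all partners equally is *indifferent* and is left out of the Nash product. Let $I$ be the set of the others. The Nash bargaining solution maximizes
$$\Phi(x)=\sum_{p\in I}\log v_p(x).$$
This is *2LF*, and the case $w=0$ is *1LF*. We write $\Phi^*$ for the maximum and call $x$ *$\epsilon$-optimal* if $\Phi(x)\ge\Phi^*-\epsilon$, where $0<\epsilon<1$.

In *1LAD* an initial allocation, the *endowment*, gives agent $i$ utility $c_i$, and one maximizes $\prod_i(v_i-c_i)$ subject to $v\ge c$. The instance is *feasible* if some allocation has $v_i>c_i$ for all $i$.

Markets are given in sparse form. Each participant has a *default* value, no larger than any of her utilities. The input contains a set $E$ of *listed* pairs with their utilities, and on every other pair both participants receive their defaults. The size of the market is $m=n+|E|$. Allocations are given by their nonzero entries.

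**Definition 1.** A *palette* is a finite set $P\subset\mathbb Q_{\ge0}^2$ with a componentwise least element $(a_0,b_0)$. In a *$P$-market*, every $(u_{ij},w_{ij})$ lies in $P$, and the listed pairs are those not equal to $(a_0,b_0)$. The palette is *wide* if one of the two coordinates takes at least three values on $P\setminus\{(a_0,b_0)\}$. Otherwise it is *narrow*.

The palette $U\times W$ is wide exactly when $|U|+|W|\ge5$; one-sided markets have $W=\{0\}$. The symmetric palette $\{(u,u):u\in U\}$ is wide exactly when $|U|\ge4$.

### 2.2. Linear Programming

**Definition 2.** An instance of *LP* consists of an integer matrix $M$, an integer vector $r$ and a tolerance $\delta\in(0,1)$. Together $M$ and $r$ have at most $N$ nonzero entries, each of absolute value at most $\Delta$. We are promised that $My=r$ has a solution in $[0,1]^d$. The task is to find $y\in[0,1]^d$ with $\|My-r\|_\infty\le\delta$.

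We assume that $N,\Delta\ge2$ and that $M$ has no zero row or column. General linear programs with a bound on the solution norm reduce to this form by scaling, slack variables and bisection on the objective; compare Ding et al. (2022).

As in that paper, we count operations on a real RAM. The notation $\tilde O$ hides powers of $\log(N\Delta/\delta)$ for LP, and of $\log(m\Delta/\epsilon)$ for markets with integer utilities at most $\Delta$. Constants may depend on the palette.

## 3. Equivalence with Linear Programming

### 3.1. A Normal Form

**Lemma 1.** *Given an instance of LP, one can construct in $\tilde O(N)$ operations a system $\Sigma$ of $O(N\log(N\Delta))$ equations of the form $y+y'=y''$, in which a variable may be repeated. Its variables include $y_0,y_1,\dots,y_d$. Writing $y=(y_1,\dots,y_d)$, the following hold for some $\Lambda=(N\Delta)^{O(1)}$.*

*(a) Every solution of $My=r$ in $[0,1]^d$ extends to a solution of $\Sigma$ with values in $[0,1]$ and $y_0=1$.*

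*(b) If values in $[0,1]$ satisfy every equation of $\Sigma$ to within $\eta$, then $\|My-y_0r\|_\infty\le\Lambda\eta$, and $y_k\le y_0+\eta$ for $1\le k\le d$.*

### 3.2. Teams and Pools

Fix rational *qualities* $0\le a_1<a_2<a_3$, called low, middle and high. Write $a_2=\lambda a_1+(1-\lambda)a_3$, and let $D$ be the denominator of $\lambda$. For qualities $1,2,3$ we have $\lambda=1/2$ and $D=2$.

A *literal* is a variable $y$ of $\Sigma$ or its complement $\bar y=1-y$. Replace each equation $y+y'=y''$ by the two equivalent *constraints*
$$y+y'+\bar y''=1,\qquad \bar y+\bar y'+y''=2.$$
Add one more constraint, $y_0+\bar y_0=1$, called the *pin*. The agents and goods are as follows.

1. Each occurrence of a literal in a constraint has a *team* of $D$ agents. The team of $\bar y_0$ in the pin is denoted $o^*$.
2. A constraint with right-hand side $k$ has a *pool* of $kD$ middle goods, shared by its teams.
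3. Each variable has equally many teams for its two literals. Arrange these teams in a ring in which the literals alternate. Label the links of the ring low and high alternately; a ring of two teams has one link of each kind.
4. Each low link has a pool of $\lambda D$ low goods, and each high link has a pool of $(1-\lambda)D$ high goods. The pool is shared by the two teams on the link.

Every team thus has one pool of each quality. If there are $T$ teams, there are $n=DT$ agents. The numbers of low, middle and high goods are $\lambda n/2$, $n/2$ and $(1-\lambda)n/2$. Hence there are $n$ goods, of total quality $na_2$.

Call a pair $(i,j)$ *proper* if $j$ lies in a pool of the team of $i$. Given an allocation, let $s_o$ be the amount that team $o$ receives from its middle pool, divided by $D$. The *average quality* of a team is the total quality of all it receives, divided by $D$.

**Lemma 2.** *(a) Every solution of $\Sigma$ with values in $[0,1]$ yields an allocation on proper pairs in which each agent's bundle has quality $a_2$ and each $s_o$ equals the value of the literal of $o$.*

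*(b) Suppose that an allocation has total mass at most $\eta$ on improper pairs, and that every team has average quality within $\eta$ of $a_2$. Give each variable the value $s_o$ of one team $o$ of its uncomplemented literal. Then every $s_o$ is within $O(n\eta)$ of the value of its literal, and every equation of $\Sigma$ holds to within $O(n\eta)$.*

### 3.3. The Fisher Setting

Let $P$ be wide. After exchanging the two sides if necessary, it contains non-default pairs $(a_h,b_h)$, $h=1,2,3$, with $a_1<a_2<a_3$. Use these numbers $a_h$ as the qualities. List all proper pairs except those between $o^*$ and the pool of the pin. A listed pair whose good has quality $a_h$ receives the utilities $(a_h,b_h)$.

**Theorem 1.** *Fix a wide palette $P$. The construction maps an instance of LP, in $\tilde O(N)$ operations, to a $P$-market with $n=O(N\log(N\Delta))$ and $O(1)$ listed pairs per participant. For some $\epsilon=\delta^2/(N\Delta)^{O(1)}$, any $\epsilon$-optimal allocation can be converted in linear time into an answer to the LP instance.*

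*For one-sided markets with utilities in $\{0,1,2,3\}$, each agent and each good lies in at most six pairs of positive utility.*

**Remark 1.** Suppose that $\Delta$ and $1/\delta$ are polynomial in $N$. A running time of $m^{\gamma}\epsilon^{-o(1)}$ for these markets, with $\gamma\ge1$, would give $N^{\gamma+o(1)}$ for LP. Even an algorithm taking $\tilde O(n^2)$ operations, nearly linear in the full utility matrix, would give $\tilde O(N^2)$. Theorem 1 says nothing about fixed accuracy, which is the regime of the experiments of Hosseini and Vazirani.

The converse needs no restriction on the number of values.

**Theorem 2.** *In any linear one-sided or two-sided market with integer utilities at most $\Delta$, an $\epsilon$-optimal allocation can be found with $\tilde O(m)$ operations and $\tilde O(1)$ calls to an algorithm for LP. Each call has $\tilde O(m)$ nonzeros, and its entries and inverse tolerance are at most $(m\Delta/\epsilon)^{O(1)}$.*

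A call that violates the promise is stopped at the algorithm's time bound, and all outputs are checked. By Theorems 1 and 2, every two-sided linear market reduces, with polylogarithmic overhead, to one-sided markets with utilities in $\{0,1,2,3\}$.

### 3.4. The Arrow-Debreu Setting

Hosseini and Vazirani observe that their Arrow-Debreu models are only slightly harder than the Fisher models. In the worst case there is a real difference: with endowments, the lower bound survives the removal of every accuracy requirement.

**Theorem 3.** *An instance of LP can be mapped in $\tilde O(N)$ operations to a feasible 1LAD instance with an explicit endowment and $n=O(N\log(N\Delta))$. Each agent values at most seven goods positively, and utilities lie in $\{0,1,2-\eta,2,\frac52,3\}$ for some $\eta=\delta/(N\Delta)^{O(1)}$. Any allocation that makes no agent worse off than her endowment, and some agent better off, can be converted in linear time into an answer to the LP instance.*

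Thus finding an allocation within any finite factor of the optimal Nash product is as hard as LP. So is running any individually rational and Pareto optimal mechanism.

## 4. A Solution Method for Narrow Palettes

**Theorem 4.** *Suppose that utilities are integers at most $\Delta$ and that each participant has at most two distinct utilities on her listed pairs. Then an $\epsilon$-optimal allocation can be found in $\tilde O(m^{3/2})$ expected operations.*

The values may differ between participants. The theorem therefore covers all tri-valued *1LF* markets and all bi-valued *2LF* markets. After clearing denominators it also covers every narrow palette, which completes the classification.

**Corollary 1.** *Fix a palette $P$ and $\gamma\ge1$. If $P$ is narrow, $P$-markets can be solved to accuracy $\epsilon$ in $\tilde O(m^{3/2})$ expected operations. If $P$ is wide, they can be solved to accuracy $\epsilon$ in $\tilde O(m^\gamma)$ operations if and only if LP can be solved in $\tilde O(N^\gamma)$ operations.*

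## 5. Exact Solutions

For 0/1 utilities, *1LF* has rational solutions (Garg et al. 2020). One may ask whether Theorem 4 has a similarly simple exact counterpart. Recall that an algebraic number is *totally real* if all roots of its minimal polynomial over $\mathbb Q$ are real.

**Theorem 5.** *(i) In every feasible instance of 1LF, 1LAD or 2LF with rational data, all utilities in the Nash bargaining solution are totally real algebraic numbers.*

*(ii) Every positive totally real algebraic number is the utility of some agent in the Nash bargaining solution of a 1LF market with rational utilities, in which each agent has at most three distinct utilities. These values may depend on the agent.*

For example, $\sqrt2$ and $2\cos(2\pi/7)$ occur, and $\sqrt[3]2$ never does. There are totally real quintics with Galois group $S_5$, so tri-valued markets cannot in general be solved by radicals.

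## 6. Conclusions

Each additional utility value changes the nature of *1LF*. With 0/1 utilities its solutions are rational. With three values per agent, every positive totally real number occurs, yet high accuracy takes only $\tilde O(m^{3/2})$ operations. With four values, any polynomial improvement in high-accuracy algorithms is an improvement for all of linear programming.

Two questions remain. Can narrow markets be solved to high accuracy in almost-linear time? What is the best exponent of $1/\epsilon$ for algorithms that solve wide markets in time nearly linear in $m$?

## References

Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.

Chen T, Chen X, Peng B, Yannakakis M (2022) Computational hardness of the Hylland-Zeckhauser scheme. *SODA*. arXiv:2107.05746.

Cohen MB, Lee YT, Song Z (2021) Solving linear programs in the current matrix multiplication time. *J. ACM* 68.

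Daitch SI, Spielman DA (2008) Faster lossy generalized flow via interior point algorithms. *STOC*. arXiv:0803.0988.

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.

Devanur NR, Papadimitriou CH, Saberi A, Vazirani VV (2008) Market equilibrium via a primal-dual algorithm for a convex program. *J. ACM* 55.

Ding M, Kyng R, Zhang P (2022) Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*. arXiv:2201.11587.

Garg J, Tröbst T, Vazirani VV (2020) One-sided matching markets with endowments: Equilibria and algorithms. arXiv:2009.10320.

Hosseini M, Vazirani VV (2021) Nash-bargaining-based models for matching markets: One-sided and two-sided; Fisher and Arrow-Debreu. arXiv:2105.10704.

Hylland A, Zeckhauser R (1979) The efficient allocation of individuals to positions. *J. Political Econom.* 87.

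Itai A (1978) Two-commodity flow. *J. ACM* 25.

Jain P, Vaish R (2023) Maximizing Nash social welfare under two-sided preferences. arXiv:2312.09167.

Nesterov Y (2004) *Introductory Lectures on Convex Optimization*. Kluwer.

Orlin JB (2010) Improved algorithms for computing Fisher's market clearing prices. *STOC*.

Panageas I, Tröbst T, Vazirani VV (2021) Time-efficient algorithms for Nash-bargaining-based matching market models. arXiv:2106.02024.

*Solving linear programs in truly matrix multiplication time* (2026). arXiv:2612.24403.

Tröbst T, Vazirani VV (2024) Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*. arXiv:2402.08851.

Varchenko A (1995) Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* 97.

Vazirani VV, Yannakakis M (2021) Computational complexity of the Hylland-Zeckhauser scheme for one-sided matching markets. *ITCS*. arXiv:2004.01348.

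Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

Let $K=\lceil\log_2(N\Delta)\rceil$. Introduce new variables and the equations

- $z+z=z$;
- $y_k+y_k'=y_0$ for $1\le k\le d$;
- $y_k^{(h)}+y_k^{(h)}=y_k^{(h-1)}$ for $0\le k\le d$ and $1\le h\le K$, where $y_k^{(0)}$ is $y_k$.

These force $z=0$ and $y_k^{(h)}=2^{-h}y_k$.

Take a row of $My-y_0r=0$, move its negative terms to the right, and divide by $2^K$. Expanding the coefficients in binary turns each side into a sum of variables $y_k^{(h)}$. There are at most $N(K+1)$ summands over all rows.

Accumulate each side one summand at a time, starting from $z$, with a new variable and equation for each partial sum. If $\sigma$ and $\sigma'$ are the two final sums, add the equation $\sigma+z=\sigma'$.

The absolute values of the coefficients of a row add up to at most $2^K$. All partial sums therefore lie in $[0,1]$, which proves (a).

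For (b), we have $z\le\eta$, and $y_k\le y_0+\eta$ because $y_k'\ge0$. The errors $e_h=|y_k^{(h)}-2^{-h}y_k|$ satisfy $e_h\le(e_{h-1}+\eta)/2$, so $e_h\le\eta$. Each summand and its equation contribute at most $2\eta$ to the error in a scaled row. The three uses of $z$ and the last equation contribute at most $4\eta$. Thus $\Lambda=2^K(2N(K+1)+4)$ suffices. ∎

### A.2. Proof of Lemma 2

(a) An agent whose team's literal has value $s$ takes the amounts
$$\lambda(1-s),\qquad s,\qquad(1-\lambda)(1-s)$$
from her low, middle and high pools, spread evenly within each pool. This is one unit, of quality $a_2$. The demand on a middle pool is $D$ times the left-hand side of its constraint, which equals its supply. The two teams on a link have values $s$ and $1-s$, so they exactly exhaust its pool.

(b) Let $\alpha_o$ and $\beta_o$ be the amounts that team $o$ receives from its low and high pools, divided by $D$. The hypotheses give
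$$\alpha_o+\beta_o=1-s_o\pm O(\eta),\qquad a_1\alpha_o+a_3\beta_o=a_2(1-s_o)\pm O(\eta).$$
Since $a_1\ne a_3$, it follows that
$$\alpha_o=\lambda(1-s_o)\pm O(\eta),\qquad \beta_o=(1-\lambda)(1-s_o)\pm O(\eta).$$

Each pool is fully allocated, and at most $\eta$ of it goes to teams other than its own. On a low link $\{o,o'\}$ this gives $\alpha_o+\alpha_{o'}=\lambda\pm\eta$. On a high link it gives $\beta_o+\beta_{o'}=1-\lambda\pm\eta$. In either case
$$s_o+s_{o'}=1\pm O(\eta).$$
A ring has at most $n$ links, so every $s_o$ is within $O(n\eta)$ of the value of its literal.

Finally, the pool of a constraint with right-hand side $k$ gives $\sum_os_o=k\pm\eta$, summed over its at most three teams. Hence each equation holds to within $O(n\eta)$. ∎

### A.3. Proof of Theorem 1

The size bounds follow from Lemma 1. A pool has at most $2D$ goods and at most three teams. For qualities $1,2,3$, an agent lists one low good, one high good and at most four middle goods, and a good is listed by at most six agents.

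Let good $j$ have quality $a_{h(j)}$. No agent is indifferent, since each lists a low and a high good. Every good lies in both a listed and an unlisted pair, so $j\in I$ exactly when $b_{h(j)}>b_0$.

Given an allocation $x$, let $\mu_j$ be the mass of $j$ on unlisted pairs. Total quality is $na_2$, so
$$\sum_{i\in A}v_i=na_2-\sum_{j\in G}(a_{h(j)}-a_0)\mu_j,\qquad v_j=b_{h(j)}-(b_{h(j)}-b_0)\mu_j.$$
Put $\bar\Phi=n\log a_2+\sum_{j\in G\cap I}\log b_{h(j)}$ and $f(z)=z-1-\log z$. Then
$$\bar\Phi-\Phi(x)=\sum_{i\in A}f\Big(\frac{v_i}{a_2}\Big)+\sum_{j\in G}\frac{a_{h(j)}-a_0}{a_2}\,\mu_j+\sum_{j\in G\cap I}-\log\Big(1-\frac{b_{h(j)}-b_0}{b_{h(j)}}\,\mu_j\Big).\tag{1}$$
Every summand on the right is nonnegative.

By the promise and Lemma 1(a), $\Sigma$ has a solution with $y_0=1$. Its allocation from Lemma 2(a) has $s_{o^*}=0$, so it uses only listed pairs and makes (1) vanish. Thus $\Phi^*=\bar\Phi$.

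Now let $x$ be $\epsilon$-optimal, so that (1) is at most $\epsilon$. Each $(a_h,b_h)$ exceeds $(a_0,b_0)$ in at least one coordinate. Since $-\log(1-z)\ge z$, the last two sums give $\sum_j\mu_j=O(\epsilon)$. On $(0,a_3/a_2]$ we have $f''\ge(a_2/a_3)^2$, so the first sum gives $|v_i-a_2|=O(\sqrt\epsilon)$ for every agent.

The quality of an agent's bundle differs from $v_i$ by at most $a_3\sum_j\mu_j$. Hence Lemma 2(b) applies with $\eta=O(\sqrt\epsilon)$. Moreover $s_{o^*}=O(\epsilon)$, because the pairs between $o^*$ and its middle pool are unlisted. Therefore $y_0=1-O(n\sqrt\epsilon)$, and Lemma 1(b) gives
$$\|My-r\|_\infty=O\big((\Lambda+\Delta)\,n\sqrt\epsilon\big).$$
This is at most $\delta$ for a suitable $\epsilon=\delta^2/(N\Delta)^{O(1)}$. The values $s_o$ are computed in one pass over $x$. ∎

### A.4. Proof of Theorem 2

*A packing formulation.* Divide all utilities by $\Delta$. Let $d_p$ be the default of $p$, and let $d_p+h_{pe}$ be her utility on the listed pair $e$, so that $h_{pe}\ge0$. Consider
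$$\max\ \sum_{p\in I}\log v_p(x),\quad v_p(x)=d_p+\sum_{e\ni p}h_{pe}x_e,\quad\text{subject to }x\in\mathbb R^E_{\ge0},\ \sum_{e\ni p}x_e\le1\ \ \forall p.\tag{2}$$
An allocation restricts to a feasible point of (2) with the same utilities. Conversely, a feasible point extends to an allocation by greedily matching the unused capacities. This takes at most $2n$ steps and gives each $p$ at least $v_p(x)$. So it suffices to solve (2).

Let $v^*$ be the optimal utilities. First-order optimality gives $\sum_{p\in I}v_p(x)/v_p^*\le2n$ for every feasible $x$. Each $p\in I$ can attain $1/\Delta$, so $-\log v_p^*\le R:=\lceil\log(2n\Delta)\rceil$.

Assume that $1/\epsilon$ is an integer. Let $K$ be least with $2^K\ge8n(R+1)^2/\epsilon$. Let $J$ be least such that $\delta:=4^{-J}$ is at most $\epsilon e^{-R-2}/(48n2^K)$.

*Squaring.* For $z,z'\in[0,1]$, put $g_0=z$ and impose on new variables $g_1,\dots,g_J\in[0,1]$ the inequalities
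$$g_h\le2g_{h-1},\qquad g_h\le2-2g_{h-1},\qquad z'\ge z-\sum_{h=1}^J4^{-h}g_h-\delta.\tag{3}$$
Let $q(g)=g(1-g)$. If $g_h=\min(2g_{h-1},2-2g_{h-1})$, then $g_h+q(g_h)=4q(g_{h-1})$. For this choice, telescoping gives
$$\sum_h4^{-h}g_h=q(z)-4^{-J}q(g_J).$$
Hence (3) can be satisfied whenever $z'\ge z^2$.

Conversely, suppose that (3) holds to within $\delta$. The function $g+q(g)$ is increasing and 2-Lipschitz on $[0,1]$, so $g_h+q(g_h)\le4q(g_{h-1})+2\delta$. Telescoping now gives $\sum_h4^{-h}g_h\le q(z)+\delta$, and therefore $z'\ge z^2-3\delta$.

*The linear system.* For each $p\in I$, take variables $z_{p0},\dots,z_{pK}\in[0,1]$, and link each to the next by (3). Write $\rho_p=2^K(1-z_{p0})$. For a threshold $\tau$, impose the constraints of (2) and
$$v_p(x)\ge z_{pK},\qquad\rho_p\le R,\qquad\sum_p\rho_p\le\tau.$$
Adding scaled slack variables and clearing denominators gives a system of the form in Definition 2, with the stated bounds.

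If $\tau\ge-\Phi^*$, the system is feasible. Indeed, take the optimal $x$ and $z_{pk}=(v_p^*)^{2^{k-K}}$; then $\rho_p\le-\log v_p^*$.

Now take any solution with error at most $\delta$, and divide its $x$ by $1+\delta$ to make it feasible for (2). The error in each squaring is at most $3\delta$, and earlier errors at most double at each step. Thus
$$v_p(x)\ge z_{pK}-2\delta\ge(1-\rho_p2^{-K})^{2^K}-3\delta2^K.$$
Since $\rho_p\le R+1$, the power is at least
$$\exp(-\rho_p-\rho_p^22^{-K})\ge\exp\big(-\rho_p-\epsilon/(8n)\big)\ge e^{-R-2}.$$
The choice of $\delta$ gives $\log v_p(x)\ge-\rho_p-\epsilon/(4n)$. Summing over $p$ gives $\Phi(x)\ge-\tau-3\epsilon/4$.

Finally, bisect over the multiples of $\epsilon/4$ in $[0,2nR]$. The call at $2nR$ succeeds. We obtain a threshold $\tau$ at which the call succeeds, such that either $\tau=0$ or the call at $\tau-\epsilon/4$ fails. In both cases $\tau\le-\Phi^*+\epsilon/4$, so the resulting $x$ is $\epsilon$-optimal. ∎

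### A.5. Proof of Theorem 3

Use the teams and pools with qualities $1,2,3$, and let $0<\eta<1$. Let $j^*$ be the single good in the high pool of $o^*$. Define the utilities as follows.

- A proper pair has utility equal to the quality of its good, except that the two agents of $o^*$ value their middle pool at $2-\eta$.
- An improper pair has utility $5/2$ if its good is $j^*$, and 0 otherwise.

The endowment is the allocation that Lemma 2(a) assigns to the zero solution of $\Sigma$. It has $O(n)$ nonzero entries and $s_{o^*}=1$. So $c_i=2-\eta$ for $i\in o^*$, and $c_i=2$ otherwise.

*Feasibility.* Start from the allocation of a solution of $\Sigma$ with $y_0=1$. Every agent has utility 2 and holds at least half a unit of goods of quality at most 2. Fix $i^*\in o^*$, who holds half of $j^*$.

Let every agent outside $o^*$ give $i^*$ an amount $\eta/(4n)$ of such goods, in exchange for the same amount of $j^*$. Each of these agents strictly gains. Agent $i^*$ loses at most $3\eta/4$, so she and her teammate remain above $2-\eta$. The instance is therefore feasible.

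*Decoding.* Let $x$ be a Pareto improvement on the endowment, and put $\theta=1-s_{o^*}$. Let
$$L=\sum_{(i,j)\text{ improper}}(\text{quality of }j-u_{ij})\,x_{ij}.$$
Every coefficient in this sum is at least $1/2$. Since total quality is $2n$,
$$0<\sum_i(v_i-c_i)=(2n-L-2\eta s_{o^*})-(2n-2\eta)=2\eta\theta-L.$$
It follows that $\theta>0$ and that the mass on improper pairs is at most $4\eta\theta$. Also, the gains $v_i-c_i$ and the terms of $L$ are nonnegative and add up to $2\eta\theta$.

Let $\xi_o\in[0,2\eta\theta]$ be the part of that total belonging to team $o$. A team $o\ne o^*$ receives total quality $4+\xi_o$. Team $o^*$ receives
$$(4-2\eta)+\xi_{o^*}+2\eta s_{o^*}=4-2\eta\theta+\xi_{o^*}.$$
So every team has average quality within $\eta\theta$ of 2.

Lemma 2(b) now gives values that satisfy $\Sigma$ to within some $\eta'=O(n\eta\theta)$, with $|y_0-\theta|\le\eta'$. By Lemma 1(b),
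$$\|My-\theta r\|_\infty\le(\Lambda+\Delta)\eta',\qquad y_k\le\theta+2\eta'.$$
Set $\hat y_k=\min(1,y_k/\theta)$. Then
$$\|M\hat y-r\|_\infty\le(\Lambda+\Delta+2N\Delta)\,\eta'/\theta\le(N\Delta)^{O(1)}\eta.$$
This bound does not depend on $\theta$, and it is at most $\delta$ for a suitable $\eta$. ∎

### A.6. Proof of Theorem 4

We solve (2) by path following. In this proof "polynomial" means polynomial in $m\Delta/\epsilon$. We may assume that $E\ne\emptyset$.

*Tools.* Let $F$ be a linear function plus a sum of terms $-\omega\log\ell(x)$, with $\ell$ affine and $\omega\ge1$, and suppose that its domain is bounded. At a point $x$, let $H=\nabla^2F$ and let $\beta=\|\nabla F\|_{H^{-1}}$ be the Newton decrement. The following are standard consequences of self-concordance (Nesterov 2004, Sections 4.1–4.2).

- **(F1)** If $\beta\le1/5$, the minimizer $\hat x$ satisfies $\|x-\hat x\|_H\le1/4$ and $F(x)\le F(\hat x)+1$.
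- **(F2)** If $\rho=\|s\|_H<1$, then $x+s$ lies in the domain, and the decrement there is at most $\big(\|\nabla F+Hs\|_{H^{-1}}+\frac{\rho^2}{1-\rho}\big)/(1-\rho)$.
- **(F3)** A sum of at most $\nu$ terms $-\log\ell$ has decrement at most $\sqrt\nu$.

By (F2), a Newton step computed with relative error $1/10$ in the $H$-norm takes a decrement of at most $1/5$ to one of at most $1/8$.

We also use the solver of Daitch and Spielman (2008, Section 4). Let $S$ be positive definite with nonpositive off-diagonal entries. Suppose that we are given a factorization $S=QQ^\top$, where $Q$ has $O(m)$ columns with at most two nonzeros each, and bounds on the eigenvalues of $S$ with ratio $\kappa$. Then a system in $S$ can be solved to relative error $\epsilon'$ in the $S$-norm in expected time $m\operatorname{polylog}(m\kappa/\epsilon')$.

*The barrier.* Group the listed pairs of each participant by her utility for them. Call the nonempty groups her *ports*; she has at most two. The *load* of a port is the sum of its variables $x_e$.

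Let $\phi$ be the sum of $-\log\ell$ over all variables $x_e$, all loads, and all slacks $1-\sum_{e\ni p}x_e$. Together with the $v_p$ for $p\in I$, these are $\nu=O(m)$ affine functions. They take values in $(0,1]$ on the interior of the polytope of (2). At the point $x^0$ with all coordinates $1/(2m)$, each is at least $\sigma=1/(2m\Delta)$. Put
$$F_{t,\mu}(x)=-t\Phi(x)+\phi(x)-\mu g^\top x,\qquad g=\nabla(\phi-\Phi)(x^0).$$
The point $x^0$ minimizes $F_{1,1}$, and $\|g\|_1$ is polynomial.

*Path following.* Let $\zeta=1/(20\sqrt\nu)$. We keep the decrement at most $1/8$, taking one Newton step after each of the following updates.

1. With $t=1$, repeatedly multiply $\mu$ by $1-\zeta$. By (F3), $\|\mu g\|_{H^{-1}}\le1/8+\sqrt\nu$. Each update therefore leaves the decrement at most $1/8+\zeta(1/8+\sqrt\nu)<1/5$.
2. Once $\mu\|g\|_2\le1/20$, set $\mu=0$. Since $H$ dominates the identity, the decrement stays below $1/5$.
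3. Repeatedly multiply $t$ by $1+\zeta$. By (F3) and $H\succeq\nabla^2\phi$, we have $\|t\nabla\Phi\|_{H^{-1}}\le1/8+\sqrt\nu$. Increasing $t$ only increases $H$, so the decrement again stays below $1/5$.

For $t\ge2$, compare the current point $x$ with $x'=(1-1/t)x^*+x^0/t$, where $x^*$ is optimal. We have $\Phi(x')\ge\Phi^*-4n/t$ and $\phi(x')\le\nu\log(t/\sigma)$. Using (F1) and $\phi(x)\ge0$,
$$\Phi^*-\Phi(x)\le\frac{4n+1+\nu\log(t/\sigma)}{t}.$$
A polynomial $t$ suffices, so there are $\tilde O(\sqrt m)$ steps.

*Conditioning.* Let $\omega_\ell\in\{1,t\}$ be the weight of $\ell$. At the minimizer $\hat x$ of $F_{t,\mu}$, the derivative in the direction $x^0-\hat x$ vanishes. Hence
$$\sum_\ell\omega_\ell\frac{\ell(x^0)}{\ell(\hat x)}=\sum_\ell\omega_\ell-\mu g^\top(x^0-\hat x)\le\nu t+\|g\|_1.$$
So every $1/\ell(\hat x)$ is polynomially bounded. By (F1), $\ell(x)\ge\frac45\ell(\hat x)$, so the same holds at each iterate.

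*The Newton system.* Let $X=\operatorname{diag}(x)$, and let $B$ be the incidence matrix of ports and listed pairs. Each column of $B$ has a 1 in one agent's port and a 1 in one good's port. Then
$$H=X^{-2}+B^\top CB,$$
where $C$ is block diagonal with one block for each participant who has a port. The block of $p$ is
$$\operatorname{diag}(\text{loads})^{-2}+\frac{\mathbf 1\mathbf 1^\top}{\text{slack}_p^2}+\frac{t\,h_ph_p^\top}{v_p^2}.$$
Here $h_p\ge0$ lists the values $h_{pe}$ by port, and the last term is absent if $p\notin I$. The block is positive definite, entrywise nonnegative, and of order at most two. Its inverse therefore has nonpositive off-diagonal entries.

By the Woodbury identity,
$$H^{-1}=X^2-X^2B^\top S^{-1}BX^2,\qquad S=C^{-1}+BX^2B^\top.$$
Negate the rows and columns of $S$ that belong to ports of goods. This leaves $C^{-1}$ unchanged. Every off-diagonal entry of $BX^2B^\top$ that is nonzero joins an agent's port to a good's port, so it becomes negative. The resulting matrix is positive definite with nonpositive off-diagonal entries. The signed columns of $BX$ and the Cholesky factors of the blocks of $C^{-1}$ supply the required factorization.

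By the conditioning bound, the eigenvalues of $H$ and $S$, and their reciprocals, are polynomially bounded. Solving in $S$ to inverse-polynomial relative error thus gives the Newton step to relative error $1/10$. Each step takes $\tilde O(m)$ expected operations, which proves the theorem. ∎

### A.7. Proof of Theorem 5

(i) Indifferent participants have rational utilities. For the remaining participants, subtract the disagreement utilities, if any. The attainable vectors form a rational polytope, and the solution $v^*>0$ maximizes $\sum_p\log v_p$ on it.

The point $v^*$ lies in the relative interior of a face. Write the affine hull of this face as $v^0+V$, with $v^0$ rational and $V$ a real subspace defined over $\mathbb Q$. Then
$$v^*-v^0\in V,\qquad\sum_p\frac{z_p}{v_p^*}=0\quad\text{for all }z\in V.$$

Let $v$ be the image of $v^*$ under any field embedding $\mathbb Q(v^*)\to\mathbb C$. Both conditions amount to finitely many equations with rational coefficients, so $v$ satisfies those equations too. The first gives $\operatorname{Im}v\in V$. Taking $z=\operatorname{Im}v$ in the second and comparing imaginary parts gives
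$$\sum_p\frac{(\operatorname{Im}v_p)^2}{|v_p|^2}=0.$$
So $v$ is real.

If a coordinate of $v^*$ were transcendental or had a nonreal conjugate, some embedding of the field it generates would send it to a nonreal number. That embedding would extend to the finitely generated field $\mathbb Q(v^*)$, a contradiction.

(ii) Let $\alpha>0$ be totally real, of degree $d$. Set $t=\frac12+\rho/\alpha$, with a rational $\rho>0$ so small that all conjugates of $t$ lie in $(0,1)$. Let $f$ be the monic minimal polynomial of $t$.

The roots of $f$ divide $(0,1)$ into $d+1$ open intervals, and $\frac12$ is not a root. Choose a set $Q$ consisting of one rational point from each interval, with $\frac12\in Q$. Expand in partial fractions:
$$\frac{f(X)}{\prod_{q\in Q}(X-q)}=\sum_{q\in Q}\frac{k_q}{X-q},\qquad k_q=\frac{f(q)}{\prod_{q'\ne q}(q-q')}.$$
Above each $q$ there are equally many roots of $f$ and points of $Q$. So each $k_q$ is a positive rational. Substituting $X=t$, and then using $q/(t-q)=t/(t-q)-1$, gives
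$$\sum_q\frac{k_q}{t-q}=0,\qquad\sum_q\frac{k_q\,q}{t-q}=-\sum_qk_q.\tag{4}$$
These identities are preserved when all $k_q$ are multiplied by a common factor. We may thus take the $k_q$ to be integers.

We construct a market and an allocation, together with prices $\pi_j$ and offsets $\gamma_i$ such that
$$u_{ij}/v_i\le\pi_j+\gamma_i,\quad\text{with equality whenever }x_{ij}>0.\tag{5}$$
These are the KKT conditions of *1LF*, so they certify optimality.

There is a type of good of price $q$ for each $q\in Q$, and three more types, of prices $t$, 2 and 0. We name the types by their prices. For each $q\in Q$ there are two kinds of agents, whose unspecified utilities are zero.

*Traders.* Choose a rational $L_q$ with $L_q<1/|t-q|<L_q+1$. It is positive because $|t-q|<1$. There are $k_q$ traders, who value the cheaper of the types $q,t$ at $L_q$ and the dearer at $L_q+1$. Each receives $1/|t-q|-L_q$ of the dearer type and fills up with the cheaper. Her utility is $1/|t-q|$. Condition (5) holds with the offset
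$$\gamma_i=L_q|t-q|-\min(t,q)>1-\max(t,q)>0.$$
Let $\theta_q\in(0,1)$ be her share of type $t$. It equals $1/(t-q)-L_q$ if $t>q$, and $1/(t-q)+L_q+1$ if $t<q$. In both cases $\theta_q-1/(t-q)$ is rational.

*Buyers.* There are $2k_q$ buyers, who value type $q$ at $q$ and type 2 at 2. Each receives $\theta_q/2$ of type $q$ and $(1-q\theta_q/2)/2$ of type 2. Both amounts lie in $(0,\frac12)$, and she fills up with type 0. Her utility is 1, and (5) holds with offset 0.

The total demands for the types $q$, $t$ and 2 are, respectively,
$$k_q,\qquad\sum_qk_q\theta_q,\qquad\sum_qk_q-\frac12\sum_qk_q\,q\,\theta_q.$$
By (4) they are all rational. The demand for type 0 is the number of agents minus the other demands, so it is rational too.

Multiply all $k_q$ by an integer that makes every demand integral. Supply exactly that many goods of each type, and spread each agent's shares evenly within types. The result is a fractional perfect matching satisfying (5), and each agent has at most three distinct utilities.

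A trader with $q=\frac12$ has utility $\alpha/\rho$. Multiplying her utilities by $\rho$ does not change the optimal allocations, and it makes her utility $\alpha$. ∎
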